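# Recruitment prediction for multi-centre clinical trials with staggered openings and time-varying rates: error bounds and locally minimax intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mountain and Sherlock found the limiting distribution of the coverage of plug-in recruitment forecasts when all $C$ centres open together and recruit at constant, gamma-distributed rates. We remove these restrictions and bound the error of the approximation. Centres may open and close on a known schedule, before or after the census. Intensities may follow a smooth parametric model for their variation in time, and the centre effects may have any common distribution with a finite fourth moment. We assume that the time window is bounded, and that the information and the number of open centres are of order $C$. We obtain closed-form adjusted quantiles with coverage error $O(C^{-1/2})$, both for the number of future recruits and for the time to reach a target. This settles two problems left open by Mountain and Sherlock. For gamma effects we show that, in a local asymptotic minimax sense, no method gives shorter intervals. We also prove that their heuristic for unequal opening times is asymptotically correct for gamma effects, but can have arbitrarily low coverage for other distributions.

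**Keywords:** Clinical trial recruitment; Conditional coverage; Local asymptotic minimaxity; Mixed Poisson process; Prediction interval.

## 1 Introduction

Part-way through a multi-centre trial, the sponsor must judge whether enough patients will arrive in time. Two forecasts inform this judgement: the number $N^+$ recruited in a further time $t^+$ (Objective One), and the further time $T^+$ needed to recruit $n^+$ patients (Objective Two). The usual tool is the model of Anisimov and Fedorov (2007), henceforth AF. Each centre recruits as a Poisson process with a $\mathsf{Gam}(\alpha,\beta)$ rate, and forecasts commonly treat the maximum likelihood estimates as the truth.

Mountain and Sherlock (2022), henceforth MS, showed that the resulting error persists as the number of centres, $C$, grows. Suppose that every centre has been open for the same time $t$. Given the data and the rates, the probability that $N^+$ does not exceed its estimated $p$th quantile converges in distribution to
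$$
\Phi\left\{\sqrt{\frac{t^+}{t}}\,Z+\Phi^{-1}(p)\sqrt{1+\frac{t^+}{\beta+t}}\right\},\qquad Z\sim\mathsf N(0,1). \tag{1}
$$
They gave a similar limit for $T^+$, and an adjustment of $p$ that restores the average coverage. Their treatment of unequal opening times is heuristic, and their evidence on non-gamma rates comes from simulation. They left two problems open: predicting $T^+$ when centres open after the census, and allowing for time dependence with unknown parameters.

Time-dependent recruitment models have been developed by Urbas et al. (2022), Turchetta et al. (2023) and Anisimov and Oliver (2024). Anisimov and Henderson (2026) include scheduled openings and closures in forecasts that hold the fitted parameters fixed. For warranty claims, Fredette and Lawless (2007) calibrate intervals in gamma-mixed Poisson models by simulation. We know of no coverage error bounds for these forecasts.

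Two theoretical papers are close to ours. Tian et al. (2022) prove that plug-in bounds fail, and that bootstrap calibration is consistent, for the number of future failures among censored lifetimes. Zhang (2005) gives information bounds, and shows that plug-in estimators attain them, for sums of functions of independent and identically distributed pairs of observed and latent variables.

Our contributions, under assumptions (A1)–(A4) below, are as follows.

* Theorem 1 extends (1), for both objectives, to staggered schedules, estimated time dependence and non-gamma effects. It includes a uniform error bound.
* Corollary 1 gives closed-form quantiles with coverage error $O(C^{-1/2})$. They cover both of the open problems.
* Corollary 2 proves the MS heuristic in the AF model. Proposition 1 shows that it can fail badly without the gamma assumption.
* Theorem 2 shows that, for gamma effects, the randomness in (1) cannot be avoided by any method and our intervals have locally minimax width.

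Several ingredients are classical. Recalibration of the nominal level goes back to Cox (1975). The split of prediction error into a posterior part and an estimation part is familiar from Kackar and Harville (1984). The robustness of negative binomial estimating equations, used with a moment estimate of dispersion, is discussed by Lawless (1987). The variance in our lower bound is the analogue for unequal centres of Zhang's bound, and the proof uses Le Cam's local Bayes argument.

Section 2 sets out the model and Section 3 states the results. Section 4 compares them with published simulations, and Section 5 discusses their limits. Proofs are in the appendices.

### 1.1 Notations

The census is at time $0$. The data, $\mathcal F$, are the recruitment times at each centre during $[-t,0]$, and forecasts concern $(0,\tau]$. We write $dN_c$ for the counting measure of centre $c$, $N_c$ for its count at the census, and $N_\bullet=\sum_cN_c$. Integrals without limits are over $[-t,0]$. The total recruitment in $(0,h]$ is $N^+(h)$. Thus $N^+=N^+(t^+)$, and $T^+\le h$ exactly when $N^+(h)\ge n^+$.

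We write $z_p=\Phi^{-1}(p)$, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $Z$ for a standard normal variable. The Wasserstein distance $d_W(X,Y)$ is the supremum of $|\mathbb EF(X)-\mathbb EF(Y)|$ over 1-Lipschitz functions $F$. A dot denotes a gradient with respect to the parameter $\theta$.

## 2 Model and prediction set up

### 2.1 Model, data and likelihood

Given centre effects $\xi=(\xi_1,\dots,\xi_C)$, the centres recruit as independent Poisson processes with intensities
$$
\xi_c\,a_c(u;\theta),\qquad a_c(u;\theta)=e_c(u)\exp f_c(u;\theta).
$$
Here $e_c(u)$ is the known indicator that centre $c$ is open at time $u$. The known measurable function $f_c$ may involve calendar time, time since opening and covariates. Put
$$
A_c=\int a_c\,du,\quad B_c(h)=\int_0^ha_c\,du,\quad M(h)=\sum_cB_c(h),\quad \Lambda(h)=\sum_c\xi_cB_c(h).
$$
The *horizon* $h_0$ is $t^+$ for Objective One. For Objective Two it solves $M(h_0)=n^+$ at the true $\theta$. We assume the following, for positive constants $\kappa$, $K_0$ and $\bar\phi$.

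**(A1)** The true $\theta$ lies in a compact box $\Theta\subset\mathbb R^d$, at distance at least $\kappa$ from its boundary. The $f_c$ and their $\theta$-derivatives up to order $d+2$ are continuous in $\theta$ and bounded by $K_0$. The first parameter is an intercept: $\partial f_c/\partial\theta_1=1$.

**(A2)** For all $\theta',\theta''\in\Theta$,
$$\sum_c\int e_c(u)\{f_c(u;\theta')-f_c(u;\theta'')\}^2du\ge\kappa C|\theta'-\theta''|^2.$$

**(A3)** At least $\kappa C$ centres are open at each time in $(0,\tau]$, and $\kappa\le h_0\le\tau-\kappa$.

**(A4)** The $\xi_c\ge0$ are independent and identically distributed, with mean $1$, variance $\phi\in[0,\bar\phi]$ and $\mathbb E\xi_c^4\le K_0$.

The schedule may change freely with $C$. The letters $k$ and $K$ denote positive constants, which may vary from line to line. Unless stated otherwise, they depend only on $t,\tau,\Theta,\kappa,K_0,\bar\phi$ and the nominal levels.

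By *gamma effects* we mean $\xi_c\sim\mathsf{Gam}(1/\phi,1/\phi)$, with $\xi_c=1$ if $\phi=0$. The AF model has gamma effects, $\phi=1/\alpha$ and $f_c=\theta=\log(\alpha/\beta)$.

Whatever the true distribution, we fit gamma effects with a working variance $\psi$. The log-likelihood is
$$
\ell(\theta,\psi)=\sum_c\left\{\int f_c\,dN_c+\sum_{j=0}^{N_c-1}\log(1+j\psi)-N_c\log(1+\psi A_c)-\int_0^{A_c}\frac{dy}{1+\psi y}\right\}.
$$
A *fit* is a pair of statistics $(\hat\theta,\hat\psi)\in\Theta\times[0,\bar\phi]$ such that $\hat\theta$ maximises $\ell(\cdot,\hat\psi)$. The *likelihood fit* maximises over both arguments. The *moment fit* takes $\hat\psi$ to be the point of $[0,\bar\phi]$ nearest to
$$
\frac{\sum_c[\{N_c-A_c(\check\theta)\}^2-N_c]}{\sum_cA_c(\check\theta)^2},
$$
where $\check\theta$ maximises $\ell(\cdot,0)$.

### 2.2 Prediction

Define
$$
w_c=\frac{\psi}{1+\psi A_c},\qquad \zeta_c=\frac{1+\psi N_c}{1+\psi A_c}=1+w_c(N_c-A_c).
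$$
Under the working model, given $\mathcal F$, the $\xi_c$ are independent gamma variables with means $\zeta_c$ and variances $w_c\zeta_c$. So $N^+(h)$ is a sum of independent negative binomial variables (Poisson if $\psi=0$), with mean and variance
$$
m(h;\theta,\psi)=\sum_cB_c(h)\zeta_c,\qquad v(h;\theta,\psi)=\sum_cB_c(h)\zeta_c\{1+w_cB_c(h)\}.
$$
Let $\widetilde N^+(h)$ have either this distribution or the single negative binomial distribution with the same mean and variance, evaluated at $(\hat\theta,\hat\psi)$. MS use the second choice, and our results hold for both.

The estimated quantile $\hat q_p$ is the $p$th quantile of $\widetilde N^+(t^+)$. The estimated quantile $\hat r_p$ is the least $h\le\tau$ at which $\widetilde N^+(h)\ge n^+$ has probability at least $p$, or $\tau$ if there is none.

## 3 Asymptotic analysis and methodology

### 3.1 General opening schedules

We first record the accuracy of the estimators.

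**Lemma 1.** *Under (A1), (A2) and (A4), every fit satisfies $\|\hat\theta-\theta\|_4\le K/\sqrt C$. The moment fit satisfies $\|\hat\psi-\phi\|_2\le K/\sqrt C$, and so does the likelihood fit if the effects are gamma.*

The coverage is governed by the following quantities. They are evaluated at $h_0$, the true $\theta$ and a working variance $\psi$, as is $M=M(h_0)$.
$$
\begin{gathered}
J=\sum_c\left\{\int\dot f_c\dot f_c^\top a_c\,du-w_c\dot A_c\dot A_c^\top\right\},\qquad D=\sum_c(\dot B_c-w_cB_c\dot A_c),\qquad g=J^{-1}D,\\
Q=\sum_cw_cB_c^2,\qquad V=M+Q,\qquad W=D^\top J^{-1}D,\qquad R=\sum_c\left(\frac{g^\top\dot A_c-B_c}{1+\psi A_c}\right)^2.
\end{gathered}
$$
Here $M$ is the Poisson variance of future recruitment, $Q$ comes from the unknown centre effects, and $W$ comes from estimating $\theta$. The term $R$ measures sensitivity to a wrong working variance.

**Theorem 1.** *Assume (A1)–(A4). Take any fit and any $\psi\in[0,\bar\phi]$, and put*
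$$
\epsilon=C^{-1/2}+\|\hat\psi-\psi\|_2,\qquad S=Q+W+(\phi-\psi)R .
$$
*Let the nominal level be $\hat p=\Phi(\hat z)$, where the statistic $\hat z$ and the number $z$ satisfy $|\hat z|,|z|\le K_1$ and $\mathbb E|\hat z-z|\le K_1\epsilon$. A fixed level $p$ corresponds to $\hat z=z=z_p$. Let $\mathcal E$ be $\{N^+\le\hat q_{\hat p}\}$ for Objective One and $\{T^+\le\hat r_{\hat p}\}$ for Objective Two. Then $M,V,W,S\in[kC,KC]$, and the following hold for every $C$, with $K$ also depending on $K_1$.*

1. *Conditionally on the data and the centre effects,*
$$
d_W\left(\mathbb P(\mathcal E\mid\mathcal F,\xi),\ \Phi\left\{\sqrt{\frac SM}\,Z+z\sqrt{\frac VM}\right\}\right)\le K\epsilon .
$$
2. *If the effects are gamma and $\psi=\phi$, then conditionally on the data alone,*
$$
d_W\left(\mathbb P(\mathcal E\mid\mathcal F),\ \Phi\left\{\sqrt{\frac WV}\,Z+z\right\}\right)\le K\epsilon .
$$
3. *Take two such levels $\hat p,\hat p'$, with corresponding numbers $z,z'$. Let $L=\hat q_{\hat p'}-\hat q_{\hat p}$ for Objective One and $L=M(\hat r_{\hat p'})-M(\hat r_{\hat p})$ for Objective Two. Then*
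$$
\mathbb E\big|L-(z'-z)\sqrt V\big|\le K\epsilon\sqrt C .
$$

Lemma 1 and Theorem 1 are proved in Appendix A. Part 3 measures a time interval by the expected recruitment within it. This is proportional to its length whenever the total intensity is constant there. From now on, *width* has this meaning for Objective Two.

The theorem of MS is written as conditional on the data alone, but their proof and simulations also condition on the rates. It therefore corresponds to Part 1. Part 2 shows that conditioning on the data alone gives a different limit.

Since $\mathbb E\Phi(xZ+y)=\Phi(y/\sqrt{1+x^2})$, Part 1 gives the average coverage
$$
\mathbb P(\mathcal E)=\Phi\left\{z\sqrt{\frac{V}{V+W+(\phi-\psi)R}}\right\}+O(\epsilon). \tag{2}
$$
So $\hat\psi$ should estimate the true variance $\phi$, and the level $p$ should be replaced by
$$
p^*=\Phi\left\{z_p\sqrt{1+\widehat W/\widehat V}\right\}. \tag{3}
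$$
Here $\widehat W$ and $\widehat V$ are $W$ and $V$ evaluated at $(\hat\theta,\hat\psi)$, with horizon $t^+$ for Objective One and $\hat r_{1/2}$ for Objective Two.

**Corollary 1.** *Assume (A1)–(A4). Use the moment fit or, if the effects are gamma, the likelihood fit. Then for $0<p<1$,*
$$
|\mathbb P(N^+\le\hat q_{p^*})-p|\le K/\sqrt C,\qquad |\mathbb P(T^+\le\hat r_{p^*})-p|\le K/\sqrt C .
$$
*The interval between the adjusted $p/2$ and $1-p/2$ quantiles has expected width $2z_{1-p/2}\sqrt{V+W}+O(1)$, where $\psi=\phi$.*

No resampling is needed. The bounds are uniform down to $\phi=0$, so they cover the case noted by MS in which the estimate of $\alpha$ diverges.

### 3.2 Constant recruitment rates

Consider the AF model and put $\mu=\alpha/\beta$. Let centre $c$ be open for time $t_c\le t$ before the census and for time $t_c^+$ during $(0,h_0]$. Then (A2) says only that $\sum_ct_c\ge\kappa C$. With $\psi=\phi$,
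$$
M=\mu\sum_ct_c^+,\qquad Q=\mu\sum_c\frac{(t_c^+)^2}{\beta+t_c},\qquad W=\alpha\,\frac{\{\sum_ct_c^+/(\beta+t_c)\}^2}{\sum_ct_c/(\beta+t_c)}. \tag{4}
$$
A centre that opens after the census has $t_c=0$. Thus (3) and (4) give an explicit solution to the first open problem of MS.

Now suppose that all centres are open throughout $(0,\tau]$. Define the *effective census time* $t_e$ by
$$
\frac1{\beta+t_e}=\frac1C\sum_c\frac1{\beta+t_c}.
$$
Then $\sum_ct_c/(\beta+t_c)=Ct_e/(\beta+t_e)$, and (4) gives
$$
\frac QM=\frac{h_0}{\beta+t_e},\qquad\frac{Q+W}M=\frac{h_0}{t_e}. \tag{5}
$$

For this situation, the heuristic of MS predicts $N^+$ using the level
$$
\Phi\left\{z_p\sqrt{\frac{1+t^+/t^*}{1+t^+/(\hat\beta+t^*)}}\right\},\qquad \hat\beta+t^*=\frac{\sum_c(\hat\alpha+N_c)/(\hat\beta+t_c)}{\sum_c(\hat\alpha+N_c)/(\hat\beta+t_c)^2}. \tag{6}
$$
They use the *unrestricted* likelihood fit, which we take to maximise $\ell$ over $\mathbb R\times[0,\infty)$. If $\hat\psi=0$, (6) is read as a limit.

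**Corollary 2.** *Consider the AF model with fixed $\alpha,\beta$ and the unrestricted likelihood fit. Suppose that $\sum_ct_c\ge\kappa C$, that all centres are open throughout $(0,\tau]$, and that $\kappa\le h_0\le\tau-\kappa$. For both objectives and a fixed level $p$,*
$$
d_W\left(\mathbb P(\mathcal E\mid\mathcal F,\xi),\ \Phi\left\{\sqrt{\frac{h_0}{t_e}}\,Z+z_p\sqrt{1+\frac{h_0}{\beta+t_e}}\right\}\right)=O(C^{-1/2}).
$$
*Moreover, the quantile for $N^+$ at level (6) has coverage $p+O(C^{-1/2})$.*

When all $t_c=t$, we have $t_e=t$. Taking $h_0=t^+$ or $h_0=n^+\beta/(C\alpha)$ then recovers both limits of MS, now with a rate.

With equal opening times $R=0$, so a wrong working variance does not enter (2) through this term. With unequal opening times it can matter greatly.

**Proposition 1.** *Suppose that rates are constant, half of the centres open at time $-t$, the others open at the census, and all stay open. Fix $\mu$, $t^+$, a nominal coverage and $\eta>0$. There is a three-point distribution of centre effects under which the interval for $N^+$ based on (6) has coverage below $\eta$ for all large even $C$.*

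Both results are proved in Appendix B. Corollary 1 applies to the distribution in Proposition 1, provided that the moment fit is used with $\bar\phi\ge\phi$.

### 3.3 Limits for all prediction methods

The limit (1) describes one method. The next result shows that no other method can do better uniformly near the true parameter, even with $\phi$ known.

**Theorem 2.** *Consider trials with $C\to\infty$ that satisfy (A1)–(A4) with fixed constants, fixed $\theta$ and gamma effects of fixed variance $\phi$. Evaluate $M(\cdot),Q,V,W$ at $(\theta,\phi)$. Let $\mathcal B_C$ be the ball about $\theta$ of radius $\delta_C$, where $\delta_C\to0$ and $\sqrt C\delta_C\to\infty$.*

1. *For any statistic $\tilde q$, let $\Pi=\mathbb P_{\theta'}(N^+\le\tilde q\mid\mathcal F,\xi)$. For fixed $z<z'$,*
$$
\inf_{\theta'\in\mathcal B_C}\mathbb P_{\theta'}\{\Phi(z)\le\Pi\le\Phi(z')\}\le2\Phi\left(\frac{z'-z}2\sqrt{\frac M{Q+W}}\right)-1+o(1).
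$$
2. *Let $I$ be any prediction interval for $N^+$, or any prediction interval within $[0,\tau]$ for $T^+$. If its coverage is at least $1-p-o(1)$ uniformly on $\mathcal B_C$, then its width $|I|$ satisfies*
$$
\sup_{\theta'\in\mathcal B_C}\mathbb E_{\theta'}|I|\ge\{2z_{1-p/2}-o(1)\}\sqrt{V+W}.
$$

*Both bounds are attained asymptotically: the first by an estimated quantile at a suitable level, and the second by the interval of Corollary 1.*

Theorem 2 is proved in Appendix C. Since $M/(Q+W)$ is bounded, Part 1 shows that no predictor has conditional coverage concentrating at a level in $(0,1)$ uniformly on $\mathcal B_C$.

The moment-fit interval has the width in Part 2 for every distribution of variance $\phi$ that satisfies (A4). It is therefore locally minimax over that whole class, and its robustness costs nothing to first order when the effects are gamma.

## 4 Numerical comparison of theory and simulation

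We ran no new simulations, but the formulae can be checked against Tables 3 and 4 of MS, where $\alpha=2$ and $\beta=C=150$. In their scenario (1) the opening times are uniform, so $t_e\approx t/\log(1+t/\beta)-\beta$. Their scenario (2) is the schedule of Proposition 1, so $t_e=\beta t/(2\beta+t)$.

**Table 1.** Nominal 90% intervals for $N^+$. Theoretical values come from (2), (5) and Corollary 1. The simulated values of MS are in parentheses.

| Scenario | $t$ | $t^+$ | $t_e$ | Unadjusted coverage (%) | Adjusted width |
|---|---|---|---|---|---|
| (1) | 50 | 350 | 23.8 | 52.9 (49.3) | 344.9 (341.4) |
| (1) | 200 | 200 | 86.0 | 78.0 (77.6) | 120.0 (119.7) |
| (1) | 350 | 50 | 140.7 | 87.4 (87.1) | 38.3 (38.2) |
| (2) | 50 | 350 | 21.4 | 50.9 (48.1) | 362.4 (360.4) |
| (2) | 200 | 200 | 60.0 | 73.0 (71.1) | 137.0 (136.0) |
| (2) | 350 | 50 | 80.8 | 84.6 (84.2) | 41.9 (41.8) |

The widths agree to about 1%. The coverages differ most at the earliest census, when only about 50 patients have been recruited.

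For an example with later openings, keep the same $\alpha$ and $\beta$. Suppose that 75 centres have been open for 200 days, that 75 more will open 100 days after the census, and that $n^+=300$. Then $h_0=200$, and (4) gives $M=300$, $Q=181.0$ and $W=402.4$. By (2), the unadjusted 90% interval for $T^+$ has coverage near 78%. At these parameter values, (3) replaces the levels $0.05$ and $0.95$ by $0.013$ and $0.987$.

## 5 Discussion

For practice, the results suggest two changes to the usual forecast. The variance of the centre effects should be estimated by moments, and the quantile level should be adjusted by (3). The first change matters when past and future exposures are not proportional across centres, as when new centres are added.

The theory has limits. The schedule is fixed and known, the centre effects are unrelated to it, and the parametric form of the time dependence must be correct. Our constants are not explicit, so the bounds do not certify a particular small trial.

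The optimality result concerns the worst case over distributions of centre effects. At a particular non-gamma distribution, a predictor that is nonlinear in the counts might give shorter intervals. We have not studied this, nor opening times that are themselves uncertain.

## References

Anisimov, V. V. and Fedorov, V. V. (2007). Modelling, prediction and adaptive adjustment of recruitment in multicentre trials. *Statistics in Medicine* 26, 4958–4975.

Anisimov, V. and Henderson, T. (2026). Adaptive stopping and forecasting of screening, rescreening and randomisation in multicentre clinical trials. arXiv:2610.39071.

Anisimov, V. and Oliver, L. (2024). Patient recruitment forecasting in clinical trials using time-dependent Poisson-gamma model and homogeneity testing criteria. arXiv:2411.17393.

Cox, D. R. (1975). Prediction intervals and empirical Bayes confidence intervals. In *Perspectives in Probability and Statistics* (ed. J. Gani), 47–55.

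Fredette, M. and Lawless, J. F. (2007). Finite-horizon prediction of recurrent events, with application to forecasts of warranty claims. *Technometrics* 49, 66–80.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *Journal of the American Statistical Association* 79, 853–862.

Lawless, J. F. (1987). Negative binomial and mixed Poisson regression. *Canadian Journal of Statistics* 15, 209–225.

Mountain, R. and Sherlock, C. (2022). Recruitment prediction for multi-centre clinical trials based on a hierarchical Poisson-gamma model: asymptotic analysis and improved intervals. *Biometrics* 78. Our references are to arXiv:1912.09790.

Tian, Q., Meng, F., Nordman, D. J. and Meeker, W. Q. (2022). Predicting the number of future events. *Journal of the American Statistical Association* 117. arXiv:2007.08648.

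Turchetta, A. et al. (2023). A time-dependent Poisson-Gamma model for recruitment forecasting in multicenter studies. arXiv:2301.03710.

Urbas, S., Sherlock, C. and Metcalfe, P. (2022). Interim recruitment prediction for multi-centre clinical trials. *Biostatistics* 23. arXiv:1910.07965.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Annals of Statistics* 33, 2022–2041.

# Appendices

## A Proofs of Lemma 1, Theorem 1 and Corollary 1

For a random function $F$, write $\bar F=\mathbb EF$ and $F^\circ=F-\bar F$. Generic parameter values are $(\theta',\psi')\in\Theta\times[0,\bar\phi]$. In this appendix, $O(x)$ denotes a quantity bounded in absolute value by $Kx$.

### A.1 Preliminaries

**Lemma 2.** *Let $F_1,\dots,F_C$ be independent random functions on a fixed box in $\mathbb R^n$, and let $r\in\{2,4\}$. Suppose that the mixed derivatives $\partial^\nu F_c$, $\nu\in\{0,1\}^n$, are continuous and bounded by $L_c$, where $\|L_c\|_r\le K$. Then*
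$$\Big\|\sup\Big|\sum_cF_c^\circ\Big|\Big\|_r\le K\sqrt C.$$
*For integrals over $u\in(0,h]$ of functions satisfying these conditions uniformly in $u$, the supremum may also run over $h\le\tau$.*

*Proof.* On an interval of length $l$, $\sup|F|\le l^{-1}\|F\|_{L^1}+\|F'\|_{L^1}$. Applying this in each coordinate bounds the supremum by a constant times the sum of the $L^1$ norms of the mixed derivatives. At each point, independence gives $\|\sum_c\partial^\nu F_c^\circ\|_r\le K\sqrt C$. Minkowski's integral inequality now gives both claims. ∎

**Lemma 3.** *Let $H\ge0$ be infinitely divisible, with variance $\sigma^2>0$ and third cumulant $\chi\le K\sigma^2$. Then*
$$\sup_y|\mathbb P(H\le y)-\Phi\{(y-\mathbb EH)/\sigma\}|\le K/\sigma.$$

*Proof.* Write $H$ as a sum of $n$ independent copies of some $H_n\ge0$. Then $n\mathbb E|H_n-\mathbb EH_n|^3\le n\mathbb EH_n^3+n(\mathbb EH_n)^3\to\chi$. Apply the Berry–Esseen theorem and let $n\to\infty$. ∎

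A Poisson or negative binomial variable with variance-to-mean ratio $1+x$ has $\chi=(1+2x)\sigma^2$. A gamma variable with scale $x$ has $\chi=2x\sigma^2$. Cumulants add over independent sums, and $w_cB_c\le K$. So Lemma 3 applies, with a non-random constant, to both versions of $\widetilde N^+(h)$ and to the working posterior of $\Lambda(h)$.

We also use the mean central limit theorem (Goldstein, 2010). For independent centred $X_c$ with total variance $\sigma^2$,
$$
d_W\Big(\sigma^{-1}\sum_cX_c,\ Z\Big)\le\sigma^{-3}\sum_c\mathbb E|X_c|^3. \tag{7}
$$

**Orders of magnitude.** Varying the intercept in (A2) gives $\sum_cA_c\ge kC$. Hence $\sum_cA_c^2\ge kC$ and $\sum_cA_c^4\ge kC$. By Cauchy–Schwarz, and by (A2) with $\theta''\to\theta'$,
$$
x^\top Jx\ge\sum_c\frac1{1+\psi A_c}\int(x^\top\dot f_c)^2a_c\,du\ge kC|x|^2 .
$$
These bounds hold at all parameter values. Thus $|g|\le K$, and $M,Q,W,R\le KC$. By (A3), $M(h)$ increases at a rate between $kC$ and $KC$, so $V\ge M\ge kC$. Finally, $D_1=\sum_cB_c/(1+\psi A_c)\ge kC$, so $W\ge D_1^2/J_{11}\ge kC$.

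**Means.** The score for $\theta$ is $U=\sum_c\{\int\dot f_c\,dN_c-\zeta_c\dot A_c\}$. At the true $\theta$ we have $\mathbb E\zeta_c=1$ for every $\psi'$, so
$$
\bar U(\theta,\psi')=0,\qquad \bar m(h;\theta,\psi')=M(h)\qquad\text{for all }\psi'. \tag{8}
$$
Since $\dot\zeta_c=-w_c\zeta_c\dot A_c$, at $(\theta,\psi)$ we also have $\partial_\theta\bar U=-J$, $\partial_\theta\bar m=D(h)$ and $\bar v=V(h)$. The first two parameter derivatives of $\bar U,\bar m,\bar v$ are $O(C)$. The functions $D(h)$ and $V(h)$ are $KC$-Lipschitz in $h$.

**Fluctuations.** Let $\Gamma$ be the sum of $\sqrt C$, $|N_\bullet^\circ|$, and the suprema over $(h,\theta',\psi')$ of the norms of
$$\Lambda^\circ,\quad U^\circ,\quad m^\circ,\quad v^\circ,\quad \nabla U^\circ,\quad\nabla m^\circ,$$
where $\nabla$ is the gradient in $(\theta',\psi')$. Lemma 2, with $L_c=K(1+N_c+\xi_c)$, gives
$$
\|\Gamma\|_4\le K\sqrt C. \tag{9}
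$$

### A.2 Proof of Lemma 1

For two probability laws and a statistic $H$, Cauchy–Schwarz gives
$$(\mathbb EH-\mathbb E'H)^2\le2(\mathbb EH^2+\mathbb E'H^2)\,\|\sqrt{dP}-\sqrt{dP'}\|_{L^2}^2 .$$
The last factor is at most the Kullback–Leibler divergence.

Let $\mathcal K_c$ be this divergence for centre $c$, between the gamma models with parameters $(\theta,\psi'')$ and $(\theta',\psi')$. Put $\delta_c=f_c(\cdot;\theta')-f_c(\cdot;\theta)$. For $H=\int\delta_c\,dN_c$, the means differ by at least $k\int e_c\delta_c^2\,du$, and the second moments are at most $K\int e_c\delta_c^2\,du$. So $\mathcal K_c\ge k\int e_c\delta_c^2\,du$. Taking $H=N_c(N_c-1)$ gives
$$\mathcal K_c\ge k\{(1+\psi')A_c(\theta')^2-(1+\psi'')A_c(\theta)^2\}^2,$$
and hence $(\psi'-\psi'')^2A_c^4\le K(\mathcal K_c+|\theta'-\theta|^2)$. Summing over $c$ and using (A2),
$$
\sum_c\mathcal K_c\ge kC\{|\theta'-\theta|^2+(\psi'-\psi'')^2\}. \tag{10}
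$$

The difference $\ell(\theta,\psi')-\ell(\theta',\psi')$ is affine in the counting measures. Its mean is therefore the same as under gamma effects of variance $\psi'$, and by (10) it is at least $kC|\theta'-\theta|^2$. Thus
$$0\le\ell(\hat\theta,\hat\psi)-\ell(\theta,\hat\psi)\le-kC|\hat\theta-\theta|^2+\Gamma|\hat\theta-\theta|.$$
It follows that
$$
|\hat\theta-\theta|\le K\Gamma/C, \tag{11}
$$
and (9) gives the first claim.

For gamma effects, all moments of $N_c$ are bounded uniformly in $\phi\le\bar\phi$. Lemma 2 with $L_c=K(1+N_c)^3$ gives $\|\sup|\nabla\ell^\circ|\|_2\le K\sqrt C$. The preceding argument, now comparing $(\hat\theta,\hat\psi)$ with $(\theta,\phi)$, gives $|\hat\psi-\phi|\le K\sup|\nabla\ell^\circ|/C$ for the likelihood fit.

For the moment fit, put
$$F(\theta')=\sum_c[\{N_c-A_c(\theta')\}^2-N_c-\phi A_c(\theta')^2].$$
Then $|\hat\psi-\phi|\le K|F(\check\theta)|/C$. The mean $\bar F$ vanishes at $\theta$ and is $KC$-Lipschitz. Lemma 2 with $L_c=K(1+N_c)^2$ gives $\|\sup|F^\circ|\|_2\le K\sqrt C$. Since $(\check\theta,0)$ is a fit, (11) applies to $\check\theta$, and the claim follows. ∎

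### A.3 Expansion of the estimated quantiles

Let $G=\{\Gamma\le\eta C\}$, where $\eta$ is a sufficiently small constant. By (9), $\mathbb P(G^c)\le K/C^2$. Probabilities are bounded by $1$. The width in Part 3 is bounded by $K(C+N_\bullet)$, using Markov's inequality for Objective One. So $G^c$ contributes at most $K/C^2$ to Parts 1 and 2, and at most $K$ to Part 3. The same bounds make all three parts trivial for bounded $C$. We therefore work on $G$, with $C$ large.

Write $m(h)=m(h;\theta,\psi)$, $m_0=m(h_0)$ and $U=U(\theta,\psi)$. Let $\hat m$ and $\hat v$ denote $m$ and $v$ at the fit.

**Increments.** Objective Two involves a random horizon, and the schedule need not be smooth, so we need a bound on increments in $h$. Each of $m(h)-M(h)$ and $\Lambda(h)-M(h)$ has the form $\int_0^h\omega(u)\,du$. Here $\omega(u)$ is a sum of independent centred terms, with $\|\omega(u)\|_2\le K\sqrt C$. For every $h$,
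$$
\left|\int_{h_0}^h\omega(u)\,du\right|\le(1+\sqrt C|h-h_0|)^2\int_0^\tau\frac{|\omega(u)|\,du}{(1+\sqrt C|u-h_0|)^2}. \tag{12}
$$
Let $\Gamma'$ be the sum of the last integral over the two choices of $\omega$. Minkowski's inequality gives $\|\Gamma'\|_2\le K$. Put
$$
\Delta=|\hat\psi-\psi|+\Gamma/C,\qquad\rho=\Gamma\Delta+\Gamma'\Gamma^2/C+\sqrt C|\hat z-z| .
$$
Then $\rho\ge\Gamma^2/C\ge1$. By (9) and Cauchy–Schwarz,
$$
\mathbb E\rho\le K\epsilon\sqrt C. \tag{13}
$$

**Parameters.** By (11), $\hat\theta$ is interior on $G$, so $U(\hat\theta,\hat\psi)=0$. The centred part of $U(\hat\theta,\hat\psi)$ is $U+O(\Gamma\Delta)$. By (8), its mean part is
$$\bar U(\hat\theta,\hat\psi)-\bar U(\theta,\hat\psi)=-J(\hat\theta-\theta)+O(C\Delta|\hat\theta-\theta|).$$
Hence $J(\hat\theta-\theta)=U+O(\rho)$, and so $D^\top(\hat\theta-\theta)=g^\top U+O(\rho)$. The same decomposition gives, uniformly in $h$,
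$$
\begin{gathered}
\hat m(h)=m(h)+D(h)^\top(\hat\theta-\theta)+O(\rho),\\
\hat m(h)=M(h)+O(\Gamma),\qquad\hat v(h)=V(h)+O(C\Delta).
\end{gathered} \tag{14}
$$
Also $kCh\le\hat v(h)\le KC$ on $G$, because $k\le\zeta_c\le1+\bar\phi N_c$ at all parameter values.

**Quantiles.** Put $(\hat h,\hat y)=(t^+,\hat q_{\hat p})$ for Objective One and $(\hat h,\hat y)=(\hat r_{\hat p},n^+-1)$ for Objective Two. Then $\mathcal E$ is $\{N^+(\hat h)\le\hat y\}$ in the first case and its complement in the second. We claim that
$$
\hat y=\hat m(\hat h)\pm\hat z\sqrt{\hat v(\hat h)}+O(1),\qquad|\hat h-h_0|\le K\Gamma/C, \tag{15}
$$
with the upper sign for Objective One. In that case the claim is immediate from Lemma 3.

For Objective Two, (14) gives $\hat m(h)\le n^+-kC$ for $h\le h_0-\kappa/2$, and $\hat m(h_0+\kappa/2)\ge n^++kC$. By Chebyshev's inequality, the probability of $\widetilde N^+(h)\ge n^+$ is below $\hat p$ in the first range and above $\hat p$ at $h_0+\kappa/2$. This probability is continuous in $h$. So it equals $\hat p$ at $\hat h$, and $|\hat h-h_0|\le\kappa/2$. Lemma 3 now gives the first part of (15). Combining it with (14) gives $M(\hat h)-M(h_0)=O(\Gamma)$, which implies the second part.

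By (14) and (15),
$$\hat z\sqrt{\hat v(\hat h)}=z\sqrt V+O(\rho),\qquad \{D(\hat h)-D\}^\top(\hat\theta-\theta)=O(\Gamma^2/C).$$
Therefore
$$
\hat y=m(\hat h)+g^\top U\pm z\sqrt V+O(\rho). \tag{16}
$$
Finally, (12) and (15) give
$$
m(\hat h)-m_0=M(\hat h)-M+O(\rho),\qquad\Lambda(\hat h)-\Lambda(h_0)=M(\hat h)-M+O(\rho). \tag{17}
$$

### A.4 Proof of Part 1

Put $X=m_0-\Lambda(h_0)+g^\top U$. By (16) and (17),
$$\hat y-\Lambda(\hat h)=X\pm z\sqrt V+O(\rho).$$
Given $(\mathcal F,\xi)$, the count $N^+(\hat h)$ is Poisson with mean $\Lambda(\hat h)=M+O(\Gamma)$, which lies in $[M/2,2M]$ on $G$. Apply Lemma 3, together with the bound $\sup_x|\Phi(x/\sigma)-\Phi(x/\sigma')|\le|\log(\sigma/\sigma')|$. This gives
$$
\mathbb P(\mathcal E\mid\mathcal F,\xi)=\Phi\left(\frac{\pm X+z\sqrt V}{\sqrt M}\right)+O(\rho/\sqrt C). \tag{18}
$$

It remains to approximate the law of $X$. It is the sum of the independent centred variables
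$$
X_c=\int x_c\,(dN_c-a_c\,du)-B_c(\xi_c-1),\qquad x_c(u)=w_cB_c+g^\top\{\dot f_c(u)-w_c\dot A_c\}.
$$
The $x_c$ are bounded, so $\mathbb E|X_c|^3\le K$. Also
$$\int x_ca_c\,du-B_c=\frac{g^\top\dot A_c-B_c}{1+\psi A_c}.$$
Conditioning on $\xi$ therefore gives
$$
\mathsf{Var}[X]=\sum_c\int x_c^2a_c\,du+\phi R. \tag{19}
$$

The sum in (19) does not depend on the distribution of the effects, so we may evaluate it using gamma effects of variance $\psi$. In that model $m_0=\mathbb E[\Lambda(h_0)\mid\mathcal F]$. Hence $m_0-\Lambda(h_0)$ has variance $Q$ and is uncorrelated with the score $U$, whose variance is $J$. The sum is thus $Q+W-\psi R$, and in general $\mathsf{Var}[X]=S$.

The first column of $J$ is $\sum_c\dot A_c/(1+\psi A_c)$. So the first coordinate of $Jg=D$ says that $\sum_c\int x_ca_c\,du=M$. By (19) and Cauchy–Schwarz, $S\ge M^2/\sum_cA_c\ge kC$.

Now (7) gives $d_W(\pm X/\sqrt S,Z)\le K/\sqrt C$. Since $\Phi$ is Lipschitz and $S/M\le K$, Part 1 follows from (13) and (18). ∎

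### A.5 Proof of Parts 2 and 3

For gamma effects, the true law of $N^+(\hat h)$ given $\mathcal F$ is that of Section 2.2 at $(\theta,\phi)$. It has mean $m(\hat h)$ and variance $V+O(\Gamma)$. By Lemma 3 and (16),
$$
\mathbb P(\mathcal E\mid\mathcal F)=\Phi(\pm g^\top U/\sqrt V+z)+O(\rho/\sqrt C).
$$
Here $g^\top U$ is a sum of independent centred terms with bounded third moments, and its variance is $W\ge kC$. So (7) and (13) give Part 2.

For Part 3, (16) and (17) give, for the two objectives respectively,
$$
\begin{aligned}
\hat q_{\hat p}&=m_0+g^\top U+z\sqrt V+O(\rho),\\
M(\hat r_{\hat p})&=2n^+-m_0-g^\top U+z\sqrt V+O(\rho).
\end{aligned}
$$
Subtract the expressions for the two levels and use (13). ∎

### A.6 Proof of Corollary 1

Take $\psi=\phi$. Lemma 1 gives $\epsilon\le K/\sqrt C$. At any horizon $h$ and any parameter values, $W\le KCh^2$ and $V\ge kCh$, so $W/V$ is bounded. For $h\ge\kappa/2$ it is also $K$-Lipschitz in $(h,\theta',\psi')$. By (11), and by (15) at level $1/2$, we have $\widehat W/\widehat V=W/V+O(\Delta)$ on $G$.

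Hence the level (3) satisfies the hypotheses of Theorem 1 with $z=z_p\sqrt{1+W/V}$. The claims follow from (2) and Part 3. ∎

## B Proofs of Corollary 2 and Proposition 1

We first show that the unrestricted fit stays in a compact set.

**Lemma 4.** *Let $f_c=\theta=\log\mu$, $t_c\le t$ and $\sum_ct_c\ge\kappa C$. Let the effects be independent and identically distributed, with mean $1$, finite variance and $\mathbb P(1/2\le\xi_c\le2)\ge\kappa$. There is a compact box, depending only on $\mu,t,\kappa$, such that with probability $1-O(1/C)$ the maximum of $\ell$ over $\mathbb R\times[0,\infty)$ is attained and every maximiser lies in the box.*

*Proof.* Up to a term free of the parameters, $\ell$ equals $\ell_0=\sum_c\log\pi_c(N_c)$, where $\pi_c$ is the working probability mass function. Every summand is non-positive.

At $(e^{\theta'},\psi')=(1/t,1)$, the summand is $-N_c\log(1+t/t_c)-\log(1+t_c/t)$, or $0$ if $t_c=0$. It has mean at least $-\mu t-\log2$ and bounded variance. So $\ell_0\ge-(\mu t+1)C$ at this point, with probability $1-O(1/C)$.

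At least $\kappa C/(2t)$ centres have $t_c\ge\kappa/2$. With probability $1-O(1/C)$, at least $kC$ of them have $N_c=1$, where $k$ depends only on $\mu,t,\kappa$. For such a centre put $A=e^{\theta'}t_c$. Then
$$
\pi_c(1)=A(1+\psi'A)^{-1-1/\psi'}\le\min\{A,\ 1/\psi',\ 2(1+\psi'A/2)^{-1/\psi'}\},
$$
where the last bound is twice the probability generating function at $1/2$. The minimum tends to $0$, uniformly in $t_c\in[\kappa/2,t]$, as $(\theta',\psi')$ leaves compact sets. Outside a large enough box, therefore, $\ell_0\le-(\mu t+2)C$. ∎

**Proof of Corollary 2.** Decrease $\kappa$ if necessary so that Lemma 4 applies. Choose $\Theta\times[0,\bar\phi]$ to contain its box and to satisfy (A1) and (A4). The unrestricted fit then coincides with a likelihood fit, except with probability $O(1/C)$. The first claim follows from Theorem 1, Lemma 1 and (5).

For the second claim, rearrange (6) as
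$$
t^*=\frac{\sum_ct_c\zeta_c/(1+\psi'A_c)}{\sum_c\zeta_c/(1+\psi'A_c)},\qquad\text{evaluated at }(\theta',\psi')=(\hat\theta,\hat\psi). \tag{20}
$$
On $G$, both sums lie in $[kC,KC]$. By Lemmas 1 and 2, each differs by $O(\sqrt C)$ in $L^2$ from the same sum with $\zeta_c=1$ and the true parameters. The ratio of the latter sums is $t_e$.

The square root in (6) is a Lipschitz function of $t^*\ge k$ and $1/\hat\beta=\hat\psi e^{\hat\theta}$. By (5), it equals $\sqrt{1+W/V}$ at $(t_e,1/\beta)$. After a truncation that acts only off $G$, the level (6) therefore satisfies the hypotheses of Theorem 1 with $z=z_p\sqrt{1+W/V}$. Now apply (2). ∎

**Proof of Proposition 1.** For $x>1$, let $\xi_c$ equal $1$ with probability $1/2$, $x$ with probability $1/(2x)$, and $0$ otherwise. It has mean $1$ and variance $\phi=(x-1)/2$. In this proof the constants do not depend on $x$.

With probability tending to one, $N_\bullet\le\mu tC$ and the fit lies in the box of Lemma 4, which does not depend on $x$. On that event $\hat v(t^+)\le KC$, and (20) gives $t^*\ge k$. The levels (6) are then bounded away from $0$ and $1$. By Chebyshev's inequality, the interval has width at most $K\sqrt C$.

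The future counts of the $C/2$ new centres are independent of the data and of the other centres. They are independent and identically distributed, with variance at least $\phi(\mu t^+)^2$. Condition on everything else and apply the central limit theorem to their sum. The coverage is at most $K/\sqrt\phi+o(1)$, which is eventually below $\eta$ if $x$ is large enough. ∎

## C Proof of Theorem 2

### C.1 A local prior

Fix $b>0$. For $|s|\le b$, put $\theta_s=\theta+sg/\sqrt W$. Since $|g|/\sqrt W\le K/\sqrt C$, these points lie in $\mathcal B_C$ for large $C$.

Let $Y=g^\top U/\sqrt W$. By (7), $Y\Rightarrow\mathsf N(0,1)$ under $\theta$. Taylor's theorem and (9) give, uniformly in $|s|\le b$,
$$
\ell(\theta_s,\phi)-\ell(\theta,\phi)=sY-s^2/2+o_p(1). \tag{21}
$$
By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the law of the data under $\theta_s$ is contiguous to that under $\theta$, and $Y\Rightarrow\mathsf N(s,1)$ under $\theta_s$.

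Give $s$ the uniform prior on $[-b,b]$, and let $\mathbb P^b$ be the resulting joint law. By contiguity and dominated convergence, a function of the data that is $o_p(1)$ under $\theta$ is also $o_p(1)$ under $\mathbb P^b$.

By (21), the posterior of $s$ is within $o_p(1)$ in total variation of $\mathsf N(Y,1)$ truncated to $[-b,b]$. The expected mass removed by the truncation tends to
$$
\frac1{2b}\int_{-b}^b\mathbb P(|s+\sqrt2Z|>b)\,ds\le\frac{\mathbb E|\sqrt2Z|}{2b}<\frac1b .
$$
So the expected total variation distance between the posterior and $\mathsf N(Y,1)$ is at most $1/b+o(1)$.

### C.2 The posterior predictive distributions

Apply the expansions behind (14) with $(\theta_s,\phi)$ in place of the fit, and use (12). Uniformly in $|s|\le b$ and in bounded $\sqrt C(h-h_0)$,
$$
m(h;\theta_s,\phi)=m_0+M(h)-M+s\sqrt W+o_p(\sqrt C),\qquad v(h;\theta_s,\phi)=V+o_p(C).
$$
Lemma 3 then gives the following approximations to conditional laws given $(\mathcal F,s)$. Each has Kolmogorov error $o_p(1)$, uniformly in $s$.

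* For Objective One, $N^+$ is approximately $\mathsf N(m_0+s\sqrt W,\,V)$.
* If $\phi>0$, then $Q\ge k\phi C$, and $\Lambda(h_0)$ is approximately $\mathsf N(m_0+s\sqrt W,\,Q)$. Here $\Lambda$ is evaluated at $\theta_s$.
* For Objective Two, $M(T^+)$ is approximately $\mathsf N(2n^+-m_0-s\sqrt W,\,V)$. Here $M(T^+)=\infty$ if the target is not reached by time $\tau$.

To see the third statement, let $h$ solve $M(h)=n^++y\sqrt C$. Then, uniformly for bounded $y$,
$$
\mathbb P^b\{N^+(h)\ge n^+\mid\mathcal F,s\}=\Phi\left(\frac{m_0+y\sqrt C+s\sqrt W-n^+}{\sqrt V}\right)+o_p(1).
$$
This extends to all $y$ by monotonicity, because $(m_0-n^+)/\sqrt C$ is tight.

Let $H$ be any of the three quantities, and let $\sigma^2\in\{V,Q\}$ be the variance listed for it. Integrate over the posterior of $s$. The law of $H$ given $\mathcal F$ is then within expected Kolmogorov distance $1/b+o(1)$ of a normal law with variance $\sigma^2+W$. This also holds for $H=\Lambda(h_0)$ when $\phi=0$, since then $Q=0$, $H=m_0+s\sqrt W+o(\sqrt C)$ and $W\ge kC$.

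Among intervals of a given length, a normal law gives most mass to the one centred at its mean. Also $\Phi$ is concave on $[0,\infty)$. So any data-dependent interval $I'$, of length $|I'|$, satisfies
$$
\mathbb P^b(H\in I')\le2\Phi\left(\frac{\mathbb E^b|I'|}{2\sqrt{\sigma^2+W}}\right)-1+\frac2b+o(1). \tag{22}
$$

### C.3 Conclusion

For Part 2, apply (22) with $(H,I')=(N^+,I)$ or $(M(T^+),M(I))$. The left side is at least $1-p-o(1)$, and $\mathbb E^b|I'|\le\sup_{\mathcal B_C}\mathbb E_{\theta'}|I|$. Let $C\to\infty$ and then $b\to\infty$.

For Part 1, note that $\Lambda(h_0)/M\to1$ in $\mathbb P^b$-probability. Lemma 3 therefore gives
$$\Pi=\Phi[\{\tilde q-\Lambda(h_0)\}/\sqrt M]+o_p(1).$$
Fix $\eta>0$. Outside an event of vanishing probability, $\Phi(z)\le\Pi\le\Phi(z')$ implies
$$
\Lambda(h_0)\in[\tilde q-(z'+\eta)\sqrt M,\ \tilde q-(z-\eta)\sqrt M].
$$
Apply (22) with $\sigma^2=Q$, and bound the infimum over $\mathcal B_C$ by the prior average. Let $C\to\infty$, and then $b\to\infty$ and $\eta\to0$.

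It remains to show that the bounds are attained. For large $C$, the assumptions hold throughout $\mathcal B_C$ with $\kappa/2$ in place of $\kappa$. Moving within $\mathcal B_C$ changes $M$, $V$, $W$, $Q+W$ and the increments of $M(\cdot)$ by factors $1+o(1)$. So the interval of Corollary 1 attains the bound in Part 2.

For Part 1, use the moment fit with $\hat z=\tfrac12(z+z')(\widehat M/\widehat V)^{1/2}$, where $\widehat M$ is $M$ evaluated at $\hat\theta$. As in Section A.6, this level satisfies the hypotheses of Theorem 1. Hence, uniformly on $\mathcal B_C$, the law of $\Pi$ is within Wasserstein distance $o(1)$ of that of
$$\Phi\left\{\sqrt{\frac{Q+W}M}\,Z+\frac{z+z'}2\right\}.$$
Since $(Q+W)/M\in[k,K]$, this gives equality in Part 1. ∎
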